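# Identifying Classes and Communities in Higher-Order Networks by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent groups of a hypergraph model can be interpreted only if the interaction rates determine them. Hood, De Bacco and Schein showed that in their Omni-Hype-SMT model, a rate tensor of order $d$ generically determines $C$ classes and $K$ communities whenever $2K\le d(C-1)+1$. Their proof rests on Kruskal's uniqueness theorem. We give a self-contained proof of about a page, with the same bound and no induction. The main idea is that the hyperplanes spanned by the communities define a Lagrange interpolation problem, and the communities are the linear factors of its basis polynomials. The proof allows negative weights, so it covers all three variants of the model. The same interpolation lemma gives a corrected criterion for identifiability from the observable rates alone.

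## I. Introduction

Many systems are recorded as interactions among groups of units, such as the sponsors of a bill or the drugs taken by a patient. Models of these hypergraphs explain a vast number of possible interactions through a few latent groups. The explanation is meaningful only if no other choice of groups predicts the same rates.

Hood, De Bacco and Schein [1] provide such a guarantee for a model in which nodes belong to classes and classes belong to communities. Their main theorem, titled *Uniqueness* in their Supplementary Note 4, says that one rate tensor of sufficiently high order determines the parameters of its decomposition. They derive it from Kruskal's theorem [2], its extension to higher orders [3], and separable matrix factorization [4]. Nearly all of the difficulty lies in the first of these.

Several proofs of Kruskal's theorem are available. The original and its streamlined versions [5, 6] combine a rank inequality with the permutation lemma, which is proved by descending induction on subspaces. Rhodes [7] uses induction and simultaneous diagonalization. Lovitz and Petrov [8] use ear decompositions of matroids, and Sivan [9] gives a spectral argument that relies on a theorem of Lovász.

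The closest work to ours is that of Domanov and De Lathauwer [10] and of Blomenhofer and Lovitz [11]. Both first recover the hyperplanes spanned by the factor vectors, and then recover the vectors from the hyperplanes. The second step is laborious. It is deferred to supplementary material in [10]. In [11] it takes a double-counting lemma and a descent through the spanned subspaces, one dimension at a time.

This paper keeps that outline and replaces the second step with a few lines. The normals of the hyperplanes form an interpolation lattice in the sense of Chung and Yao [12, 13]. Each Lagrange polynomial of this lattice is a product of factor vectors, viewed as linear forms. The normals determine these polynomials, and factoring the polynomials returns the vectors.

The interpolation property itself is known, and it appears in matrix form in [10, Proposition 1.10]. To our knowledge, it has not been combined with unique factorization to replace the permutation lemma. Our first step is a version of Kruskal's rank inequality, and our deduction of the hyperplanes from it parallels [11].

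## II. Results

### A. The model as a weighted set of points

**Classes and communities.** Fix $N$ nodes, $C$ classes and $K$ communities, with $2\le C\le K$. Call matrices $\Theta\in\mathbb R^{N\times C}$ and $W\in\mathbb R^{C\times K}$ *admissible* if all their columns are probability vectors and the first $C$ columns of $W$ form $I_C$. Write $w_k$ for the columns of $W$ and put $m_k=\Theta w_k$. Each $m_k$ is a probability vector, and $m_1,\dots,m_C$ are the columns of $\Theta$. The affinity tensor and rate tensor of order $d$ are

$$
\Lambda^{(d)}=\sum_{k=1}^K\gamma_k^{(d)}w_k^{\otimes d},\qquad
\mu^{(d)}=[\![\Lambda^{(d)},\Theta,\dots,\Theta]\!]=\sum_{k=1}^K\gamma_k^{(d)}m_k^{\otimes d}. \tag{1}
$$

The data are independent Poisson counts with means $\mu^{(d)}_{i_1\dots i_d}$, for $i_1<\dots<i_d$ and $2\le d\le D$. A *relabeling* permutes the classes, together with their pure communities $k\le C$, and separately permutes the other communities.

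**Three variants.** The *semi-assortative* model has positive weights, and the *strictly assortative* model is its case $K=C$. The *omniassortative* model deletes the diagonal of $w_k^{\otimes d}$ for each $k>C$. That diagonal is $\sum_{c\le C}w_{ck}^d\,w_c^{\otimes d}$. So, as noted in [1], this model is again (1), after the substitution

$$
\gamma_c^{(d)}\ \longmapsto\ \gamma_c^{(d)}-\sum_{k>C}\gamma_k^{(d)}w_{ck}^d\qquad(c\le C). \tag{2}
$$

For fixed $W$ this substitution is linear and invertible. It can produce negative weights, which our theorem allows.

**General position.** A list of at least $C$ vectors in a $C$-dimensional space is in *general position* if any $C$ of them are linearly independent. For almost every admissible pair, $\Theta$ has rank $C$ and the columns of $W$ are in general position.

### B. Motivating the hypotheses: two examples

The statements in [1] must be read with that paper's standing conventions. Its theorem displays only the constraint $\|\Theta\|_{1,1}=C$, which would leave the columns of $\Theta$ free to be rescaled against $W$. Its model and parameter space require each column to sum to one, and we do the same. Its proof also discards the null set where $W$ is not in general position. The first example shows that this exclusion is needed.

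**Collinear communities.** Put $u_t=(t/5,\,1-t/5,\,0,\,0)^\top$ and $z=(0,0,\tfrac12,\tfrac12)^\top$. The fifth finite difference of a quartic vanishes, so

$$
u_0^{\otimes4}+10u_2^{\otimes4}+5u_4^{\otimes4}+z^{\otimes4}
=5u_1^{\otimes4}+10u_3^{\otimes4}+u_5^{\otimes4}+z^{\otimes4}.
$$

Both sides have the form (1) with $C=3$, $K=d=4$ and $w_4=(\tfrac12,\tfrac12,0)^\top$. The class matrices are $[u_0,u_4,z]$ and $[u_1,u_5,z]$, which differ. Yet the bound on $K$ holds. Moreover $\Lambda^{(4)}$ has rank $K$, because the four matrices $w_kw_k^\top$ are independent.

**Too many pairwise weights.** A corollary in [1] asserts that the whole model is generically identifiable from the data. This is false without further conditions. Take $C=2$, $K=4$ and $D=7$, so that $2K\le D(C-1)+1$. The four weights $\gamma_k^{(2)}$ enter the distribution only through the symmetric $2\times2$ matrix $\Lambda^{(2)}$, which has three free entries. They are therefore never identified.

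### C. Recovering communities from the hyperplanes they span

**Uniqueness.** Theorem A.3 establishes the main theorem of [1] throughout its range $d\ge3$, $2K\le d(C-1)+1$. It needs no hypothesis on the rank of $\Lambda^{(d)}$, and it places no genericity condition on the competing decomposition. The proof has three steps:

1. A diagonal matrix built from the tensor compares how many communities of each decomposition lie off a given hyperplane.
2. The two decompositions therefore span the same hyperplanes, and so have the same communities.
3. The classes are the vertices of the convex hull of the communities.

**What is saved.** Symmetry removes the need to match permutations across modes, as it would in any proof. The further savings come from interpolation. Lemma A.1 handles all orders at once, with no reduction to three-way tensors and no case analysis. Lemma A.2 replaces the permutation lemma and the descent in [11].

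**Identifiability from data.** The data omit every tensor entry with a repeated index. When $N\ge2C+2$, Corollary A.5 gives the exact additional condition for generic identifiability. All eight settings in Table 1 of [1] satisfy its hypotheses and this condition.

## III. Conclusions

The uniqueness theorem for Omni-Hype-SMT follows from one rank count and Lagrange interpolation. The argument uses the symmetry and general position present in this model, and we do not claim a new proof of Kruskal's theorem for arbitrary tensors. The uniqueness theorem holds for every $N\ge C$. Identifiability from the observable rates when $N\le2C+1$ is a separate question, which we do not settle.

## References

1. J. Hood, C. De Bacco, A. Schein, Broad spectrum structure discovery in large-scale higher-order networks. arXiv:2505.21748 (2025).
2. J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18**, 95–138 (1977).
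3. N. D. Sidiropoulos, R. Bro, On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics* **14**, 229–239 (2000).
4. N. Gillis, *Nonnegative Matrix Factorization* (SIAM, 2020).
5. A. Stegeman, N. D. Sidiropoulos, On Kruskal's uniqueness condition for the Candecomp/Parafac decomposition. *Linear Algebra Appl.* **420**, 540–552 (2007).
6. J. M. Landsberg, Kruskal's theorem. arXiv:0902.0543 (2009).
7. J. A. Rhodes, A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra Appl.* **432**, 1818–1824 (2010).
8. B. Lovitz, F. Petrov, A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* **11**, e27 (2023).
9. S. Sivan, Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693 (2026).
10. I. Domanov, L. De Lathauwer, Canonical polyadic decomposition of third-order tensors: reduction to generalized eigenvalue decomposition. *SIAM J. Matrix Anal. Appl.* **35**, 636–660 (2014).
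11. A. Taveira Blomenhofer, B. Lovitz, Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562 (2026).
12. K. C. Chung, T. H. Yao, On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.* **14**, 735–743 (1977).
13. J.-P. Calvi, Phung Van Manh, On the continuity of multivariate Lagrange interpolation at Chung–Yao lattices. arXiv:1112.2869 (2011).
14. T. W. Anderson, H. Rubin, Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **5**, 111–150 (1956).
15. Y. Zhang, J. Kileel, Moment estimation for nonparametric mixture models through implicit tensor decomposition. arXiv:2210.14386 (2022).

## IV. Methods

**Testing tensors against polynomials.** A *form* is a homogeneous polynomial. The entries of $x^{\otimes d}$ are the monomials of degree $d$ in $x$. Hence $\sum_k\gamma_km_k^{\otimes d}=\sum_k\tilde\gamma_k\tilde m_k^{\otimes d}$ holds exactly when

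$$
\sum_{k=1}^K\gamma_kF(m_k)=\sum_{k=1}^K\tilde\gamma_kF(\tilde m_k)\qquad\text{for every form }F\text{ of degree }d. \tag{3}
$$

**Normals.** Let $u_1,\dots,u_n$ be in general position in a $C$-dimensional subspace $V\subseteq\mathbb R^N$, and write $[n]=\{1,\dots,n\}$. For each $S\subset[n]$ of size $C-1$ there is a nonzero $f_S\in V$, unique up to scale, that is orthogonal to the $u_k$ with $k\in S$. It is orthogonal to no other $u_k$. We call these vectors the *normals* of the list. Up to scale there are exactly $\binom n{C-1}$ of them.

## Supplementary Note 1: Theoretical properties

### A. Summary of theoretical results

We begin with two interpolation facts. The first is the classical device of covering points by hyperplanes.

**Lemma A.1 (Isolating a point).** *Let $e\ge1$ and $n\le e(C-1)+1$. Suppose any $C$ or fewer of $u_1,\dots,u_n\in\mathbb R^N$ are linearly independent. Then for each $j$ some form of degree $e$ equals $1$ at $u_j$ and $0$ at every other $u_k$.*

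Part (i) of the second is the homogeneous Chung–Yao basis [12, 13]. Part (ii) replaces the permutation lemma.

**Lemma A.2 (Normals determine the points).** *Let $u_1,\dots,u_n$ be in general position in a $C$-dimensional space $V$, and put $s=n-C+1$.*

*(i) The products $P_S(x)=\prod_{k\notin S}u_k^\top x$, for $|S|=C-1$, are a basis of the forms of degree $s$ on $V$.*

*(ii) Any list of $n$ vectors in general position in $V$ with the same normals equals $u_1,\dots,u_n$ up to order and scale.*

These two lemmas are all that the main theorem needs.

**Theorem A.3 (Uniqueness).** *Let $d\ge3$ and $2\le C\le K\le\frac12(d(C-1)+1)$. Let $(\Theta,W)$ be admissible, with $\Theta$ of rank $C$ and the columns of $W$ in general position. Let $\gamma_1,\dots,\gamma_K$ be nonzero real numbers. Suppose that any admissible pair $(\tilde\Theta,\tilde W)$ of the same size and any $\tilde\gamma\in\mathbb R^K$ satisfy*

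$$
\sum_{k=1}^K\gamma_k(\Theta w_k)^{\otimes d}=\sum_{k=1}^K\tilde\gamma_k(\tilde\Theta\tilde w_k)^{\otimes d}.
$$

*Then $(\tilde\gamma,\tilde W,\tilde\Theta)$ is a relabeling of $(\gamma,W,\Theta)$.*

**Remark.** Positive weights with $K>C$ give the main theorem of [1]. The case $K=C$ and the substitution (2) give the strictly assortative and omniassortative versions.

**Definition A.4 (Generic identifiability).** The parameters are an admissible pair and positive weights $\gamma_k^{(d)}$ for $2\le d\le D$. The model is *generically identifiable* if, for Lebesgue-almost every parameter, the only parameters with the same data distribution are its relabelings.

**Corollary A.5 (Identifiability).** *Suppose $2\le C\le K\le\frac12(D(C-1)+1)$ and $N\ge2C+2$. The semi-assortative and omniassortative models are each generically identifiable if and only if*

$$
K\le\min\left\{\binom{C+1}2,\binom ND\right\}.
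$$

### Proofs

**Proof of Lemma A.1.** Split the other points into $e$ groups of size at most $C-1$, allowing empty groups. By independence, for each group some linear form vanishes on the group and equals $1$ at $u_j$. Multiply these $e$ forms. ∎

**Proof of Lemma A.2.** We have $P_S(f_{S'})\ne0$ exactly when $S'=S$, so the $P_S$ are linearly independent. There are $\binom{s+C-1}{C-1}$ of them, which is the dimension of the space of forms of degree $s$ on $V$. This proves (i).

Expanding in this basis shows that $P_S$ is, up to scale, the only nonzero form of degree $s$ that vanishes at all the normals other than $f_S$. So the normals determine the $P_S$ up to scale. By unique factorization they determine the linear factors $u_k^\top x$ up to scale. Every $u_k$ occurs in some $P_S$, which proves (ii). ∎

**Proof of Theorem A.3.** Put $m_k=\Theta w_k$, $\tilde m_k=\tilde\Theta\tilde w_k$ and $s=K-C+1$. The $m_k$ are in general position in the column space $V$ of $\Theta$, and (3) holds. For $f\in\mathbb R^N$, let $n(f)$ count the indices $k$ with $f^\top m_k\ne0$, and let $\tilde n(f)$ count those with $f^\top\tilde m_k\ne0$.

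*Step 1: if $\tilde n(f)\le s$, then $n(f)\le\tilde n(f)$.*

Suppose not. Choose $J\subseteq[K]$ of size $s+1$ that contains more than $\tilde n(f)$ indices $j$ with $f^\top m_j\ne0$. Put $a=\lfloor(d-1)/2\rfloor$ and $b=d-1-a\ge a$. The bound on $K$ gives

$$
2s\le(d-2)(C-1)+1\le2a(C-1)+1,\qquad K+s+1\le(a+b)(C-1)+2.
$$

The first inequality implies $|J|\le a(C-1)+1\le b(C-1)+1$. The second then lets us distribute the indices outside $J$ between two sets $A,B\supseteq J$ so that

$$
A\cup B=[K],\qquad A\cap B=J,\qquad |A|\le a(C-1)+1,\qquad |B|\le b(C-1)+1.
$$

For $j\in J$, Lemma A.1 gives a form $p_j$ of degree $a$ that isolates $m_j$ among the points indexed by $A$. It also gives a form $q_j$ of degree $b$ that isolates $m_j$ among those indexed by $B$. For $j,l\in J$, the value $p_j(m_k)q_l(m_k)$ is then $1$ if $j=l=k$ and $0$ otherwise. Taking $F(x)=(f^\top x)\,p_j(x)\,q_l(x)$ in (3) yields

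$$
\delta_{jl}\,\gamma_j\,f^\top m_j=\sum_{k=1}^K\tilde\gamma_k\,(f^\top\tilde m_k)\,p_j(\tilde m_k)\,q_l(\tilde m_k)\qquad(j,l\in J).
$$

The left side is a diagonal matrix with more than $\tilde n(f)$ nonzero entries. The right side is a sum of $\tilde n(f)$ matrices of rank at most one. This is a contradiction.

*Step 2: the communities agree.*

By Step 1, $\tilde n(f)=0$ implies $n(f)=0$. So the column space of $\tilde\Theta$ contains $V$, and it equals $V$ because its dimension is at most $C$.

Let $f\in V$ be nonzero and orthogonal to at least $C-1$ of the $\tilde m_k$. General position of the $m_k$ gives $n(f)\ge s$, so by Step 1

$$
s\le n(f)\le\tilde n(f)\le s.
$$

Thus $f$ is orthogonal to exactly $C-1$ vectors of each list. It follows that the $\tilde m_k$ are in general position and that each of their normals is a normal of the $m_k$. Both lists have $\binom K{C-1}$ normals up to scale, so they have the same normals. By Lemma A.2 the lists agree up to order and scale. The scales equal $1$ because all the vectors are probability vectors.

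*Step 3: the parameters agree.*

The convex hull of the $m_k$ is a simplex whose vertices are the columns of $\Theta$. The same holds for the $\tilde m_k$ and $\tilde\Theta$. After a relabeling we therefore have $\tilde\Theta=\Theta$ and $\tilde m_k=m_k$ for all $k$. Since $\Theta$ has rank $C$, this gives $\tilde W=W$. Finally, $K\le d(C-1)+1$, so Lemma A.1 gives a form of degree $d$ that isolates $m_k$ among all $K$ points. Substituting it in (3) gives $\tilde\gamma_k=\gamma_k$. ∎

**Proof of Corollary A.5.** Two parameters give the same distribution exactly when their rates agree on all sets of distinct nodes.

*Necessity.* Fix $(\Theta,W)$. The observable rates of order $e$ depend linearly on $\gamma^{(e)}$. For $e=D$ there are $\binom ND$ of them. For $e=2$ they depend only on the $\binom{C+1}2$ free entries of $\Lambda^{(2)}$. If $K$ exceeds either number, every parameter lies on a segment of parameters with the same distribution.

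For sufficiency, assume the stated bound. Write $\beta_k^{(e)}$ for the coefficient of $m_k^{\otimes e}$ in $\mu^{(e)}$. This is $\gamma_k^{(e)}$ or its image under (2), according to the variant.

*The observable monomials.* Suppose the rows $\theta_i^\top$ of $\Theta$ are in general position. Then the coordinates $x_1,\dots,x_N$ are linear forms in general position on $V$. Let $E_e$ be the span on $V$ of the products of $e$ distinct coordinates.

If $N\ge e+C-1$, Lemma A.2(i) applied to $e+C-1$ of the coordinates shows that $E_e$ contains every form of degree $e$. Otherwise, extend the coordinates to $e+C-1$ linear forms in general position. The same lemma then shows that the products are independent. So for $2\le e\le D$,

$$
\dim E_e=\min\left\{\binom{C+e-1}e,\binom Ne\right\}\ge K,
$$

where we used $\binom{C+e-1}e\ge\binom{C+1}2$ and $\binom Ne\ge\min\{\binom N2,\binom ND\}$.

*The generic conditions.* Almost every parameter has the following properties:

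- (a) The rows of $\Theta$ and the columns of $W$ are in general position.
- (b) All $\beta_k^{(e)}$ are nonzero, and $\Lambda^{(2)}$ is invertible.
- (c) For each $e$, the observable parts of $m_1^{\otimes e},\dots,m_K^{\otimes e}$ are linearly independent.

Each requirement follows from the nonvanishing of polynomials in the parameters, so it suffices to meet each at one point. For (a), choose positive vectors one at a time, avoiding finitely many hyperplanes, and normalize the columns. For (b), take $\gamma_k^{(e)}=1$ for $k\le C$ and take the other weights small.

For (c), start from a pair satisfying (a) in which $\Theta$ and $w_{C+1},\dots,w_K$ have positive entries. Since $\dim E_e\ge K$, some $K\times K$ minor of the observable parts is a nonzero polynomial in $(m_1,\dots,m_K)\in V^K$. Perturb the $m_k$ slightly within $V$ to make this minor nonzero, and rescale them to unit sum. The result still comes from an admissible pair.

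*Sufficiency.* Let a parameter satisfy (a)–(c), and let a second parameter give the same distribution. We first recover $V$ by a standard argument from factor analysis [14]; a related completion argument for tensors appears in [15].

Let $I=[C]$ and take a node $i\notin I$. Choose a set $I'$ of $C$ nodes outside $I\cup\{i\}$. The blocks

$$
\mu^{(2)}_{I,I'}=\Theta_I\Lambda^{(2)}\Theta_{I'}^\top,\qquad \mu^{(2)}_{i,I'}=\theta_i^\top\Lambda^{(2)}\Theta_{I'}^\top
$$

are observable, and the first is invertible. Hence $\tilde\Theta_I$ is invertible too, and

$$
\theta_i^\top\Theta_I^{-1}=\mu^{(2)}_{i,I'}\big(\mu^{(2)}_{I,I'}\big)^{-1}=\tilde\theta_i^\top\tilde\Theta_I^{-1}.
$$

So $\Theta\Theta_I^{-1}=\tilde\Theta\tilde\Theta_I^{-1}$, and all the $\tilde m_k$ lie in $V$.

Now put $d=\min\{D,C+3\}$. Then $2K\le d(C-1)+1$. For $d=D$ this is assumed, and for $d=C+3$ it follows from $2K\le C(C+1)\le(C+3)(C-1)+1$. Since $K\ge C$, this bound also forces $d\ge3$. Moreover $N\ge2C+2\ge d+C-1$, so $E_d$ contains every form of degree $d$ on $V$.

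Equality of the observable rates therefore gives (3) in full, with weights $\beta^{(d)}$ and $\tilde\beta^{(d)}$. By Theorem A.3, the two parameters share $\Theta$ and $W$ after a relabeling. By (c) they share every $\beta^{(e)}$, and since (2) is invertible they share every $\gamma^{(e)}$. ∎
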